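\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\numberwithin{equation}{section}

\newcommand{\Sp}{\mathbb{S}^2}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\sinc}{\operatorname{sinc}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Critical Hole Radius for Group Sparse Inpainting of Gaussian Fields on the Sphere with Slowly Growing Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the largest circular hole that the weighted $\ell_{2,p}$ model of Li and Chen can fill in isotropic Gaussian fields on the sphere with $s$ nonzero degrees. We assume that $0<p\le1$ is fixed, that the degrees are less than $L=s^{O(1)}$, and that the weights $\eta^ll^p$ satisfy $1\le\eta^{L\log L}\le2$. The critical radius is then $(\theta\log s+O(\log\log s))/s$, where $\theta=\min\{2/p-1,\,1/p+3/2\}$. Below this radius, for any set of degrees and any power spectrum, global minimizers recover the field with high probability and amplify noise by at most a power of $L$. Above it, we construct Gaussian fields for which no such bound holds. Thus $p=1/2$ fills a hole asymptotically three times as wide as the convex choice $p=1$ does, and no wider. Some restriction on $\eta$ is necessary: for fixed $\eta>1$, every fixed hole defeats a Gaussian field with one large degree.\\
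{\bf Keywords}: group sparse optimization; inpainting; random field; sharp threshold; Remez inequality.
\end{abstract}

\section{Introduction}

Let $\Sp$ be the unit sphere in $\mathbb{R}^3$, let $\|\cdot\|$ be the norm of $L_2(\Sp)$, and let $\|\cdot\|_E$ be the $L_2$ norm over a set $E\subseteq\Sp$ of area $|E|$. We write $\mathcal H_l$ for the space of real spherical harmonics of degree $l$, with the usual real orthonormal basis $\{Y_{l,m}\}_{|m|\le l}$, and $f_l$ for the projection of $f$ onto $\mathcal H_l$. A centered isotropic Gaussian field with a finite set $S$ of nonzero degrees has the form \cite{MP}
\begin{equation}\label{field}
T=\sum_{l\in S}\sum_{m=-l}^l\alpha_{l,m}Y_{l,m},\qquad \alpha_{l,m}\sim N(0,C_l)\ \text{independent},\quad C_l>0.
\end{equation}
The numbers $C_l$ are its angular power spectrum.

Suppose that $T$ is hidden by a measurable mask $M$, and that on $\Gamma=\Sp\setminus M$ we observe $T^\circ$ with $\|T^\circ-T\|_\Gamma\le\delta$. Li and Chen \cite{LC} proposed to inpaint $T$ by a solution $T^*$ of
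\begin{equation}\label{model}
\begin{array}{cl}
\min\limits_{f\in L_2(\Sp)}&\Phi(f):=\sum_{l=0}^\infty\beta_l\|f_l\|^p\\[1mm]
{\rm s.t.}&\|f-T^\circ\|_\Gamma\le\delta.
\end{array}
\end{equation}
We take
$$\beta_0=1,\qquad \beta_l=\eta^l\,l^{\gamma p}\quad(l\ge1),\qquad 0<p\le1,\quad\gamma\ge0,\quad\eta\ge1.$$
The model in \cite{LC} has $p<1$, $\gamma=1$ and $\eta>1$, and its experiments use $p=1/2$, $\eta=1+10^{-4}$ and degrees up to $128$. The case $p=1$ is a convex group penalty of the kind studied in \cite{LSWW}. Taking real parts increases neither the objective nor the residual, so we work with real fields. A minimizer exists by weak compactness and Fatou's lemma.

Li and Chen reduced (\ref{model}) to finite dimensions, gave a penalty algorithm, and bounded the misfit between the masked reconstruction and the data. Their bound does not control the error inside the mask. Their experiments indicate that $p=1/2$ fills masks much better than $p=1$. This raises two questions. For how large a hole can an error bound be extended to the whole sphere? How much is gained by taking $p<1$?

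Recovery conditions based on uncertainty principles \cite{DS} require the product of the sparsity and the size of the gap to be less than a constant. On the sphere, large sieve estimates \cite{SH} involve the density of the mask at the scale of the inverse band limit, and a linear reconstruction of band-limited masked fields is studied in \cite{HLSW}. Sufficient gap sizes for $\ell_1$ inpainting with wavelets and shearlets were obtained in \cite{KKZ,GK}. Precise comparisons of $\ell_p$ with $\ell_1$ minimization are available for Gaussian measurement matrices \cite{WXT,ZMWWL}. In (\ref{model}) the measurement operator is deterministic and badly conditioned, and only the signal is random. We know of no earlier recovery threshold for this model, even for $p=1$.

Throughout the paper,
\begin{equation}\label{theta}
\lambda_l=l+\tfrac12,\qquad q=\gamma+\tfrac12,\qquad \theta=\min\Big\{\frac2p-1,\ \frac1p+q\Big\}.
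\end{equation}
For $\gamma=1$ and $p\ge2/5$ we have $\theta=2/p-1$. Our results, which concern global minimizers, are the following.
\begin{itemize}
\item Let $T$ in (\ref{field}) have at most $s$ nonzero degrees, all less than $L\ge s$, and let $\eta^L\le2$. If $M$ lies in a cap of radius $(\theta\log s-K\log\log L)/s$, where $K$ depends only on $p$ and $\gamma$, then $\|T^*-T\|\le2L^K\delta$ with probability at least $1-1/L$ (Theorem \ref{thm:upper}).
\item The constant $\theta$ cannot be increased when $\eta^{s\log s}\le2$ (Theorem \ref{thm:lower} and Corollary \ref{cor}). For example, take $C_l=\lambda_l^{-a}$ for $l<s$, with $0\le a\le2$, and a cap of radius $c\log s/s$ with $c>2/p-1$. With exact data and $\delta=s^{-A}$, for any fixed $A\ge3$, the model is then with high probability no more accurate than leaving the hole empty, up to logarithmic factors.
\item Neither the randomness nor the restriction on $\eta$ can be dropped. For $\eta=1$, some deterministic fields fail at radius $O(1/s)$. For fixed $\eta>1$ and a fixed hole, Gaussian fields with a single large degree fail (Propositions \ref{prop:det} and \ref{prop:eta}).
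\end{itemize}

A heuristic explains the exponent. Suppose that the $s$ weighted groups of $T$ have size one, and add a field hidden in a hole of radius $r$ whose groups have size $\varepsilon$. The groups of $T$ point in random directions, so the objective on $S$ drops by only about $\varepsilon-s\varepsilon^2$. This is largest, of order $1/s$, when $\varepsilon$ is of order $1/s$. The hidden field leaks into about $s$ further degrees, at a cost of $s(\varepsilon e^{-rs})^p$. The two effects balance when $e^{prs}=s^{2-p}$.

Section 2 studies fields that are hidden by a small cap. Section 3 proves recovery, and Section 4 proves the matching lower bounds. Section 5 examines the assumptions, and Section 6 concludes.

The letters $C,c$ denote positive constants that depend only on $p$ and $\gamma$, unless other dependence is indicated. We write $X\lesssim Y$ for $X\le C(\log L)^CY$, and $X\approx Y$ when $X\lesssim Y\lesssim X$. Also $\sinc z=(\sin z)/z$.

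\section{Fields hidden by a small cap}

In this section we show that a field which is small outside a cap must have many sizable groups outside $S$. We also show that such fields have few degrees of freedom. We use the addition theorem in the form
\begin{equation}\label{add}
f_l(x)=\frac{\lambda_l}{2\pi}\int_{\Sp}P_l(x\cdot y)f(y)\,dy,
\end{equation}
and the Dirichlet--Mehler formulas \cite[Section 4.8]{Sz}: for $0<\vartheta<\pi$,
\begin{equation}\label{mehler}
P_l(\cos\vartheta)=\frac1\pi\int_{-\vartheta}^{\vartheta}\frac{e^{\pm\ii\lambda_lt}\,dt}{\sqrt{2\cos t-2\cos\vartheta}}
=\frac2\pi\int_\vartheta^\pi\frac{\sin(\lambda_lt)\,dt}{\sqrt{2\cos\vartheta-2\cos t}}.
\end{equation}
For a summable sequence $b$ indexed by $\mathbb Z$ or $\mathbb Z+\frac12$, let $\widehat b(t)=\sum_nb_ne^{\ii nt}$. In both cases $|\widehat b|$ is $2\pi$-periodic. With $h\in L_2(\Sp)$ we associate its symmetrized power spectrum
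$$v_n=\|h_l\|^2/\lambda_l,\qquad n=\pm\lambda_l,\quad l\ge0.$$
Note that $\widehat v$ is real, even and bounded by $4\|h\|^2$.

\begin{lemma}\label{lem:spec}
If $M$ lies in a cap of radius $r\le1$, then $|\widehat v(t)|\le8\|h\|\|h\|_\Gamma$ for $2r\le|t|\le\pi$.
\end{lemma}
\begin{proof}
Suppose first that $h=0$ on $\Gamma$. By (\ref{add}), $v_{\pm\lambda_l}=\frac1{2\pi}\iint h(x)h(y)P_l(x\cdot y)\,dx\,dy$, and only pairs at distance $\vartheta\le2r$ contribute. The positive measure in the first formula of (\ref{mehler}) has mass at most $1/\cos1$, as we see by taking $l=0$. Hence $v_n=\int e^{-\ii nt}\,d\mathfrak m(t)$ for a finite signed measure $\mathfrak m$ on $[-2r,2r]$. By uniqueness of Fourier coefficients, the continuous function $\widehat v$ vanishes for $2r\le|t|\le\pi$.

In general, let $v'$ be the sequence of $h'=1_Mh$. The Cauchy--Schwarz inequality gives $\sum_n|v_n-v_n'|\le4\|h-h'\|(\|h\|+\|h'\|)\le8\|h\|\|h\|_\Gamma$.
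\end{proof}

The next lemma is a discrete form of the sharp Remez inequality of Tikhonov and Yuditskii \cite{TY}. We derive it from their theorem in Appendix A.

\begin{lemma}\label{lem:remez}
Let $A>0$, $N\ge N_0(A)$ and $0<\sigma\le A\log N/N$. Let $b$ be summable. Suppose that $|\widehat b(t)|\le\tau$ for $\sigma\le|t|\le\pi$, and that $|b_n|\le\tau$ for all but at most $N$ indices $n$. Then
$$\max_n|b_n|\le C(A)\,e^{\sigma N/2}\tau.$$
\end{lemma}

For the rest of this section, assume that $s$ is larger than a constant and that
\begin{equation}\label{standing}
\begin{gathered}
S\subseteq\{0,\dots,L-1\},\qquad |S|\le s\le L,\qquad \eta^L\le2,\\
M\text{ lies in a cap of radius }r\le\theta\log s/s.
\end{gathered}
\end{equation}
We divide the degrees into windows $I_i=\{is,\dots,(i+1)s-1\}$, $0\le i<L/s$.

\begin{lemma}\label{lem:leak}
Let $\Phi(h)=1$, $x_l=\beta_l^{1/p}\|h_l\|$ and $R=\sum_{l\notin S}x_l^p$. There are numbers $\varepsilon_i\ge0$ such that
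\begin{equation}\label{leak}
\sum_i\varepsilon_i^p\lesssim\frac{e^{prs}}{s}R,\qquad
x_j\le\Big(\frac{\lambda_j}{s+\lambda_j}\Big)^{q}\varepsilon_i+L^C\|h\|_\Gamma^{1/2}\quad(j\in S\cap I_i).
\end{equation}
\end{lemma}
\begin{proof}
Since $\beta_l\ge1$, we have $\|h\|\le1$. Put $R_i=\sum_{l\notin S}x_l^p(1+|l-is|/s)^{-2}$, so that $\sum_iR_i\le CR$. Fix $j\in S\cap I_i$, let $k=\lceil2q+4/p\rceil$, and set
$$b_n=v_n\sinc^k\big((n-\lambda_j)/s\big).$$
The function $\sinc^k(z/s)$ is the Fourier transform of a probability measure on $[-k/s,k/s]$. By Lemma \ref{lem:spec}, $|\widehat b(t)|\le8\|h\|_\Gamma$ for $\sigma:=2r+k/s\le|t|\le\pi$.

Let $s'=\lceil s/\log s\rceil$ and $D_l=1+|l-j|/s$. For $l\ge s'$ and $n=\pm\lambda_l$ we have
$$|\sinc((n-\lambda_j)/s)|\le 2/D_l,\qquad v_n^{1/2}\le Cx_l\lambda_l^{-q},\qquad (s+\lambda_j)/\lambda_l\le2D_l\log s.$$
As $p(k/2-q)\ge2$ and $2D_l\ge1+|l-is|/s$, it follows that
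$$\sum_{l\notin S,\ l\ge s'}\ \max_\pm|b_{\pm\lambda_l}|^{p/2}\le W:=C(\log s)^{pq}(s+\lambda_j)^{-pq}R_i.$$
At most $s'$ terms of this sum exceed $W/s'$. Hence $|b_n|\le(W/s')^{2/p}$ for all but at most $N=2(s+2s')$ indices. Since $rs'\le C$, we have $\sigma N/2\le2rs+C$. Lemma \ref{lem:remez} gives
$$v_{\lambda_j}=b_{\lambda_j}\le Ce^{2rs}\big((W/s')^{2/p}+\|h\|_\Gamma\big).$$
Finally, $x_j\le C\lambda_j^qv_{\lambda_j}^{1/2}$ because $\eta^j\le2$. This proves (\ref{leak}) with $\varepsilon_i^p=C(\log s)^{pq}e^{prs}R_i/s'$.
\end{proof}

The following estimate is of the type known for spherical concentration operators; see \cite{MRS} and the references there. We need it for a window of degrees at an arbitrary height.

\begin{lemma}\label{lem:dim}
For every $B>0$ and every window $I_i$ there is a subspace $V\subseteq\bigoplus_{l\in I_i}\mathcal H_l$ with $\dim V\le C(B)(i+1)\log^2L$ such that
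$${\rm dist}\big((h_l)_{l\in I_i},V\big)\le L^{-B}\|h\|+\|h\|_\Gamma\qquad\text{for all }h\in L_2(\Sp).$$
\end{lemma}
\begin{proof}
Replacing $h$ by $1_Mh$, we need only prove the bound $L^{-B}\|h\|$ for $h$ supported in the cap. Place the center of the cap at the north pole. Separation of the longitude splits $L_2$ of the cap into orthogonal subspaces $U_m$, where the expansion of each element of $U_m$ contains only harmonics of order $m$. Let $\Pi h=(h_l)_{l\in I_i}$. The spaces $\Pi U_m$ are also mutually orthogonal, so we may treat each $m$ separately.

Let $n=\lceil C(B)\log L\rceil$. If $s\le n$, take $V_m=\Pi U_m$. Otherwise choose $n$ degrees in $I_i$, and let $U_m'$ consist of those $h\in U_m$ with $h_l=0$ at these degrees. Its codimension in $U_m$ is at most $n$. For $h\in U_m'$, Lemma \ref{lem:spec}, applied to the whole cap, shows that the real function
$$v(z)=\frac1{2\pi}\int_{-2r}^{2r}\widehat v(t)e^{-\ii zt}\,dt$$
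interpolates the sequence $v$. It has $n$ zeros in $[is,(i+1)s]$ and satisfies $|v^{(n)}|\le3(2r)^n\|h\|^2$. The remainder formula for polynomial interpolation gives $|v|\le3(2rs)^n\|h\|^2/n!$ on that interval. Since $rs\le\theta\log L$, we obtain $\|\Pi h\|\le L^{-B}\|h\|$ on $U_m'$ if $C(B)$ is large. Take $V_m=\Pi(U_m\ominus U_m')$.

For large $|m|$ we can take $V_m=\{0\}$ instead. Indeed, for $0\le m\le l$, the maximum of $|P_l^{(m)}|$ on $[-1,1]$ is $P_l^{(m)}(1)=\frac{(l+m)!}{(l-m)!\,2^mm!}$, and $(l+m)!/(l-m)!\le\lambda_l^{2m}$. Hence, on the cap,
$$|Y_{l,\pm m}|\le\sqrt{\lambda_l/\pi}\;(\lambda_lr/2)^m/m!.$$
For $l\in I_i$ we have $\lambda_lr\le(i+1)\theta\log L$. So $\Pi$ has norm at most $L^{-B}$ on $U_m$ once $|m|\ge C(B)(i+1)\log L$. The space $V=\bigoplus_mV_m$ has the required properties.
\end{proof}

\section{Recovery below the critical radius}

We first bound the amount by which a perturbation can lower the objective on $S$. We then compare this amount with the leakage found in Lemma \ref{lem:leak}.

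\subsection{Decrease of the objective on the support}

The bound in the next lemma does not depend on the amplitude $a$. This is what allows an arbitrary power spectrum.

\begin{lemma}\label{lem:mgf}
Let $u$ be uniformly distributed on the unit sphere of $\mathbb R^D$, $D\ge3$. For all $a,\nu>0$ and $z\in\mathbb R^D$,
$$\mathbb E\exp\big(\nu(a^p-\|au+z\|^p)\big)\le\exp\big(C\nu^{2/p}D^{1-2/p}\|z\|^2\big).$$
\end{lemma}
\begin{proof}
Let $\varphi(y)=\exp(-\nu\|y\|^p)$. For $y\ne0$,
$$\Delta\varphi(y)=\big(\nu^2p^2\|y\|^{2p-2}-\nu p(D+p-2)\|y\|^{p-2}\big)\varphi(y).$$
The bracket is positive only if $\|y\|^p>(D+p-2)/(\nu p)$. Since $2p-2\le0$, we get $\Delta\varphi\le\Lambda\varphi$ with
$$\Lambda=(\nu p)^{2/p}(D+p-2)^{2-2/p}\le C\nu^{2/p}D^{2-2/p}.$$
Fix $y$ with $\|y\|=a$, and let $\phi(t)=\mathbb E\varphi(y+tu)$, which is continuous. The flux of $\nabla\varphi$ through small spheres about the origin tends to zero. So for $t\ne a$ the divergence theorem gives
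$$\phi'(t)\le\Lambda t^{1-D}\int_0^t\tau^{D-1}\phi(\tau)\,d\tau\le\frac{\Lambda t}{D}\max_{[0,t]}\phi.$$
By Gronwall's inequality, $\phi(t)\le e^{-\nu a^p}\exp(\Lambda t^2/(2D))$. Take $t=\|z\|$, and note that $\|y+tu\|$ and $\|au+z\|$ then have the same distribution.
\end{proof}

Let $J\subseteq\{1,\dots,L-1\}$. For $l\in J$, let $a_l>0$ be fixed and let $u_l$ be independent and uniform on the unit spheres of $\mathcal H_l$. For $z=(z_l)\in\bigoplus_{l\in J}\mathcal H_l$, define
$$G_J(z)=\sum_{l\in J}\big(a_l^p-\|a_lu_l+z_l\|^p\big),\qquad \|z\|_*^2=\sum_{l\in J}\lambda_l^{1-2/p}\|z_l\|^2.$$
Subadditivity of $t\mapsto t^p$ gives
\begin{equation}\label{holder}
|G_J(z)-G_J(z')|\le L\|z-z'\|^p,\qquad \|z'\|_*^p\le\|z\|_*^p+\|z-z'\|^p.
\end{equation}

\begin{lemma}\label{lem:gain}
Let $L$ be larger than a constant, and let $V\subseteq\bigoplus_{l\in J}\mathcal H_l$ be a fixed subspace of dimension at most $n$, where $1\le n\le L^2$. With probability at least $1-L^{-2}$,
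\begin{equation}\label{gain}
G_J(z)\le C(n\log L)^{1-p/2}\|z\|_*^p+L^{-6}\|z\|^p\qquad\text{for all }z\in V.
\end{equation}
\end{lemma}
\begin{proof}
Fix $z\ne0$ and $w>0$. By independence and Lemma \ref{lem:mgf}, $\mathbb Ee^{\nu G_J(z)}\le\exp(C\nu^{2/p}\|z\|_*^2)$. Choose $\nu$ so that the exponent equals $w$. Markov's inequality at the level $2w/\nu$ yields
\begin{equation}\label{tail}
\mathbb P\big(G_J(z)>Cw^{1-p/2}\|z\|_*^p\big)\le e^{-w}.
\end{equation}
It suffices to prove (\ref{gain}) with last term $L^{-7}t^p$, for all $t\in2^{\mathbb Z}$ and all $z\in V$ with $\|z\|\le t$.

Let $p<1$ and $B=8/\min\{p,1-p\}$. Call $t$ relevant if $L^{-B}\le a_l/t\le L^B$ for some $l\in J$. The $l$-th term of $G_J(z)$ is at most $\min\{a_l^p,a_l^{p-1}\|z_l\|\}$. So $G_J(z)\le L^{-7}t^p$ whenever $t$ is not relevant and $\|z\|\le t$.

There are at most $CL\log L$ relevant values of $t$. For each, take an $L^{-10/p}t$-net of the ball of radius $t$ in $V$, with at most $(3L^{10/p})^n$ points. Apply (\ref{tail}) with $w=Cn\log L$ to all net points. The total failure probability is at most $L^{-2}$. By (\ref{holder}), passing from a net point to $z$ costs at most $(L+Cw)L^{-10}t^p\le L^{-7}t^p$.

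If $p=1$, then $G_J(z)\le-\sum_l\ip{u_l}{z_l}$. This linear function also satisfies (\ref{holder}) and (\ref{tail}), the latter by letting $a\to\infty$ in Lemma \ref{lem:mgf}. By homogeneity, one net with $t=1$ suffices.
\end{proof}

\subsection{An error bound on the whole sphere}

\begin{theorem}\label{thm:upper}
There is $K=K(p,\gamma)$ with the following property. Let $3\le s\le L$ be integers and $\eta^L\le2$. Let $T$ be a Gaussian field (\ref{field}) with $S\subseteq\{0,\dots,L-1\}$ and $|S|\le s$. Suppose that $M$ lies in a cap of radius $r$, where
\begin{equation}\label{below}
0<rs\le\theta\log s-K\log\log L.
\end{equation}
Then, with probability at least $1-1/L$, every $f$ with $\Phi(f)\le\Phi(T)$ satisfies
$$\|f-T\|\le L^K\|f-T\|_\Gamma.$$
On this event, for all $\delta\ge0$ and all data with $\|T^\circ-T\|_\Gamma\le\delta$, every minimizer of (\ref{model}) satisfies $\|T^*-T\|\le2L^K\delta$.
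\end{theorem}
\begin{proof}
For large $K$, condition (\ref{below}) forces $s$ to be large, so the lemmas above apply. No constant $C$ below depends on $K$.

Condition on the norms $\|T_l\|$. The directions $u_l=T_l/\|T_l\|$, $l\in S$, remain independent and uniform. Put $a_l=\beta_l^{1/p}\|T_l\|$ and $J_i=(S\cap I_i)\setminus\{0\}$. Apply Lemma \ref{lem:dim} with $B=\gamma+10/p$, and let $V^i$ be the image of the resulting subspace under $(h_l)_{l\in I_i}\mapsto(\beta_l^{1/p}h_l)_{l\in J_i}$. With probability at least $1-1/L$, inequality (\ref{gain}) holds on every $V^i$, with $n\lesssim i+1$. We work on this event.

Let $\Phi(f)\le\Phi(T)$ and $h=f-T\ne0$. Inequality (\ref{gain}) is preserved when all $a_l$ are multiplied by a common factor. So we may rescale $T$ and $f$ to get $\Phi(h)=1$, and then $\|h\|\le1$. It suffices to derive a contradiction from $\|h\|_\Gamma\le L^{-K}$.

Use the notation of Lemma \ref{lem:leak}, and put $z_l=\beta_l^{1/p}h_l$ and $z^i=(z_l)_{l\in J_i}$. Then
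\begin{equation}\label{balance}
0\ge\Phi(f)-\Phi(T)=R-G,\qquad G:=\sum_{l\in S}\big(a_l^p-\|a_lu_l+z_l\|^p\big).
\end{equation}
The projection of $z^i$ onto $V^i$ has norm at most one and lies within $CL^\gamma(L^{-B}+L^{-K})$ of $z^i$. For large $K$, (\ref{holder}), (\ref{gain}) and (\ref{leak}) therefore give
$$G_{J_i}(z^i)\le C(\log L)^C(i+1)^{1-p/2}\,\Sigma_i^{p/2}\varepsilon_i^p+2L^{-6},\qquad
\Sigma_i=\sum_{j\in I_i}\lambda_j^{1-2/p}\Big(\frac{\lambda_j}{s+\lambda_j}\Big)^{2q}.$$
For $i\ge1$ we have $\Sigma_i\le s(is)^{1-2/p}$. For the first window,
$$\Sigma_0\le\sum_{j<s}\lambda_j^{-1}\cdot\lambda_j^{2-2/p}(\lambda_j/s)^{2q}\lesssim\max\{s^{2-2/p},s^{-2q}\}.$$
Let $\mu=\min\{1-p,pq\}=p\theta-1$. In both cases $(i+1)^{1-p/2}\Sigma_i^{p/2}\lesssim s^{-\mu}$. If $0\in S$, its term in $G$ is at most $x_0^p\le s^{-\mu}\varepsilon_0^p+L^{-6}$. Summing over the windows and using (\ref{leak}) and (\ref{below}), we obtain for large $K$
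$$G\le C(\log L)^Ce^{prs}s^{-p\theta}R+L^{-4}\le R/2+L^{-4}.$$
With (\ref{balance}), this gives $R\le2L^{-4}$.

On the other hand, summing the $p$-th powers in (\ref{leak}) over $j\in S$, and using $p\theta\le2$, gives
$$1-R=\sum_{j\in S}x_j^p\le C(\log L)^Ce^{prs}R+\tfrac12\le L^2R+\tfrac12.$$
Hence $R\ge1/(2L^2+2)$, a contradiction.

The last assertion follows because $T$ is feasible and $\|T^*-T\|_\Gamma\le2\delta$.
\end{proof}

\section{Failure above the critical radius}

In this section $L=s$ in the notation $\lesssim$. Multiplicative constants may depend on the accuracy parameters $A$ and $A'$, but the powers of $\log s$ do not.

We begin with a hidden field whose leakage is nearly as small as Lemma \ref{lem:leak} permits. Its main factor is the classical limiting Dolph--Chebyshev pattern \cite{vdM}.

\begin{lemma}\label{lem:test}
Let $A'>0$, let $s$ be large and let $\eta^{s\log s}\le2$. Suppose that $M$ contains the cap of radius $r$ about the north pole, where $\log s\le rs\le(2/p)\log s$. There is a finite sum $h=\sum_lc_lY_{l,0}$ such that $\|h\|_\Gamma\le s^{-A'}$ and
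\begin{gather}
0\le c_l\le\sqrt{\lambda_l}\quad(l<s),\qquad c_l\ge c\sqrt{\lambda_l}\quad(\lambda_l\le s/\sqrt{\log s}),\label{head}\\
\sum_{l\ge s}\beta_l|c_l|^p\lesssim s^{1+pq}e^{-prs}.\label{cost}
\end{gather}
\end{lemma}
\begin{proof}
Let $F$ be an even entire function of exponential type at most $r$ that is real and $O(|z|^{-3})$ on $\mathbb R$. By the Paley--Wiener theorem, $\sum_lF(\lambda_l)\cos(\lambda_lt)$ vanishes for $r\le t\le\pi$. Differentiating, so does $\sum_l\lambda_lF(\lambda_l)\sin(\lambda_lt)$. Since $Y_{l,0}=\sqrt{\lambda_l/(2\pi)}\,P_l(\cos\vartheta)$, the second formula in (\ref{mehler}) shows that
\begin{equation}\label{support}
\sum_{l=0}^\infty\sqrt{\lambda_l}\,F(\lambda_l)Y_{l,0}=0\quad\text{outside the cap}.
\end{equation}
Take $r_1=r-1/s$, $k=\lceil\log s\rceil$ and
$$F(z)=\frac{\cos\big(r_1\sqrt{z^2-s^2}\big)}{\cosh(r_1s)}\,\sinc^k\Big(\frac z{ks}\Big).$$
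For $0\le z\le s$ we have $\frac12e^{-rz^2/s}\le F(z)\le1$. For $z\ge s$ we have $|F(z)|\le Ce^{-rs}\min\{1,(ks/z)^k\}$. Let $c_l=\sqrt{\lambda_l}F(\lambda_l)$ for $l<Bks$, and $c_l=0$ otherwise. The omitted part of (\ref{support}) has norm at most $CBks\,B^{-k}$, which is at most $s^{-A'}$ for a suitable $B=B(A')$. The bounds on $F$ give (\ref{head}). They also give (\ref{cost}), because $\eta^{Bks}\le4^B$.
\end{proof}

\begin{theorem}\label{thm:lower}
There is $K=K(p,\gamma)$ with the following property. Fix $A\ge3$. Let $\eta^{s\log s}\le2$, let $T$ be a Gaussian field (\ref{field}) with $S=\{0,\dots,s-1\}$, and consider (\ref{model}) with $T^\circ=T$ on $\Gamma$ and $\delta=s^{-A}$. Each conclusion below holds for all minimizers $T^*$, with probability tending to one as $s\to\infty$.
\begin{enumerate}
\item[(i)] Let $C_l=\lambda_l^{-a}$ with $0\le a\le2$. If $M$ contains a cap of radius $r$ with $rs\ge(2/p-1)\log s+K\log\log s$, then
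$$\|T^*-T\|\ge\frac{\|T\|}{s^2\,|M|^{1/2}(\log s)^K}.$$
\item[(ii)] Suppose that $1/p+q<2/p-1$. Let $C_0=1$ and $C_l=s^{2b}$ for $1\le l<s$, where $b=1+(\gamma+4)/(1-p)$. If $M$ contains a cap of radius $r$ with $rs\ge(1/p+q)\log s+K\log\log s$, then $\|T^*-T\|\ge(\log s)^{-2}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Shrink the cap so that the condition on $r$ is an equality, and rotate its center to the north pole. Let $h$ be given by Lemma \ref{lem:test}, with $A'$ large in terms of $A$. Write $d=T^*-T$.

(i) By Chernoff's bounds for $\chi^2$ variables, with probability $1-o(1)$,
$$(\log s)^{-1}\le\|T_l\|^2/\lambda_l^{1-a}\le\log s\qquad\text{for all }l<s.$$
Condition on such norms, and let $u_l=T_l/\|T_l\|$. Put
$$\omega_l=\beta_l\|T_l\|^{p-2}\approx\lambda_l^\kappa,\qquad\kappa=\gamma p+(a-1)(1-p/2)\ge p/2-1,$$
and define
$$Z=\sum_{l<s}\omega_lc_l\alpha_{l,0},\qquad Q=\sum_{l<s}\omega_lc_l^2.$$
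By (\ref{head}), $Q\approx s^{\kappa+2}$.

The terms of $Z$ are conditionally independent, and the $l$-th has variance $\omega_l^2c_l^2\|T_l\|^2/(2l+1)$. By (\ref{head}), the sum of the terms with $l\ge1$ has variance $\gtrsim s^{2\kappa+2-a}$. This sum has a log-concave density, because a coordinate of a uniform unit vector in dimension at least three does. A log-concave density on $\mathbb R$ is bounded by the reciprocal of its standard deviation \cite[Lemma 5.5]{LV}. Hence $|Z|\gtrsim s^{\kappa+1-a/2}$ with probability at least $1-2/\log s$.

Set $t=-Z/Q$. Then $s^{-1-a/2}\lesssim|t|\le s^C$, so $T+th$ is feasible. Concavity of $y\mapsto y^{p/2}$ gives
$$\sum_{l<s}\beta_l\big(\|T_l+th_l\|^p-\|T_l\|^p\big)\le\frac p2(2tZ+t^2Q)=-\frac p2Qt^2.$$
Moreover, by (\ref{cost}) and the choice of $r$,
$$Q|t|^{2-p}\gtrsim s^{\kappa+2-(1+a/2)(2-p)}=s^{pq+p-1},\qquad
\sum_{l\ge s}\beta_l|c_l|^p\lesssim s^{pq+p-1}(\log s)^{-pK}.$$
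For large $K$, the degrees $l\ge s$ of $th$ therefore cost at most $pQt^2/4$. Thus
\begin{equation}\label{drop}
\Phi(T)-\Phi(T^*)\ge\frac p4Qt^2\gtrsim s^{\kappa-a}.
\end{equation}

It remains to convert (\ref{drop}) into a bound on $d$. We have $\|T_l+d_l\|\ge\big|\|T_l\|+\ip{u_l}{d}\big|$, and $|1+y|^p\ge1+py-y^2$ for all real $y$. Hence
\begin{equation}\label{convert}
\Phi(T)-\Phi(T^*)\le|\ip gd|+\sum_{l<s}\omega_l\ip{u_l}d^2,\qquad g=\sum_{l<s}\omega_lT_l.
\end{equation}
Since $\kappa>-1$ and $2\kappa+1-a>-1$, we have $\sum_{l<s}\omega_l\lesssim s^{\kappa+1}$ and $\|g\|\lesssim s^{\kappa+1-a/2}$. The conditional laws of $g$ and $u_l$ are rotation invariant. So by Markov's inequality, with probability $1-o(1)$,
$$\|g\|_M^2\le|M|\,\|g\|^2\log s,\qquad \sum_{l<s}\omega_l\|u_l\|_M^2\le|M|\log s\sum_{l<s}\omega_l.$$
Split the inner products in (\ref{convert}) over $M$ and $\Gamma$, and put $E=|M|^{1/2}\|d\|+\delta$. From (\ref{drop}) we get
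$$s^{\kappa-a}\lesssim s^{\kappa+1-a/2}E+s^{\kappa+1}E^2,$$
and hence $E\gtrsim s^{-1-a/2}$. Since $\delta\le s^{-3}$ and $\|T\|\lesssim s^{1-a/2}$, assertion (i) follows.

(ii) Here $p<1$. With probability $1-o(1)$, we have $(\log s)^{-1}\le|\alpha_{0,0}|\le\log s$ and $\|T_l\|\ge s^{b-1}$ for $1\le l<s$. Then, for every field $f$,
\begin{equation}\label{free}
\sum_{1\le l<s}\beta_l\big|\|T_l+f_l\|^p-\|T_l\|^p\big|\le\sum_{1\le l<s}\beta_l\|T_l\|^{p-1}\|f_l\|\le s^{-2}\max_{l<s}\|f_l\|.
\end{equation}
Take $t=-\alpha_{0,0}/c_0$. The field $T+th$ is feasible and has no component of degree zero, which saves $|\alpha_{0,0}|^p$. By (\ref{free}) and (\ref{cost}), the other degrees add at most $|\alpha_{0,0}|^p/2$ when $K$ is large. Using (\ref{free}) again,
$$|\alpha_{0,0}|^p/2\le\Phi(T)-\Phi(T^*)\le\|d\|^p+s^{-2}\|d\|.$$
Hence $\|d\|\ge c/\log s$, which proves (ii).
\end{proof}

If $M$ is a cap of radius $O(\log s/s)$, the bound in (i) is $\gtrsim\|T\|/s$. Filling the hole with zeros has root mean square relative error $(|M|/4\pi)^{1/2}=O(\log s/s)$. So above the threshold the model gains at most a logarithmic factor over doing nothing. The two theorems together locate the threshold.

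\begin{corollary}\label{cor}
Let $s\to\infty$, $s\le L\le s^{O(1)}$ and $\eta^{L\log L}\le2$, and let $M$ be a cap of radius $c\log s/s$ with $c>0$ fixed. Call (\ref{model}) stable if there is a constant $A$ such that, for each Gaussian field (\ref{field}) with at most $s$ nonzero degrees, all less than $L$, the following has probability at least $1/2$ for large $s$: for all $\delta>0$ and all data with $\|T^\circ-T\|_\Gamma\le\delta$, every minimizer satisfies $\|T^*-T\|\le L^A\delta$. Then (\ref{model}) is stable if $c<\theta$ and is not stable if $c>\theta$.
\end{corollary}

The failure is caused by the objective and not by a lack of information. For any fixed $c$, Lemmas \ref{lem:spec} and \ref{lem:remez}, applied with $b=v$, give $\|h\|\le L^{C(c)}\|h\|_\Gamma$ whenever $h$ has at most $2s$ nonzero degrees, all less than $L$. So a search over all supports remains stable.

\section{The role of the assumptions}

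The first result shows that the factor $\log s$ in the critical radius comes from the randomness of the field.

\begin{proposition}\label{prop:det}
Let $\eta=1$. There is $K=K(p,\gamma)$ such that, if $s\ge K$ and $M$ contains a cap of radius $K/s$, then some field $T$ of degree less than $s$ is not a minimizer of (\ref{model}) for $T^\circ=T$ and $\delta=0$.
\end{proposition}
\begin{proof}
Let $r=K/s$ and $k=\lceil q+2/p\rceil\ge3$. Let $h$ be the series (\ref{support}) for $F(z)=\sinc^k(rz/k)$. Then
$$\sum_{l<s}\beta_l\|h_l\|^p\ge cr^{-1-pq},\qquad\sum_{l\ge s}\beta_l\|h_l\|^p\le Cr^{-1-pq}/K.$$
The fields $T=-\sum_{l<s}h_l$ and $\sum_{l\ge s}h_l$ agree on $\Gamma$. For large $K$, the second has the smaller objective.
\end{proof}

The second result shows that for fixed $\eta>1$ no radius depending only on $s$ guarantees recovery.

\begin{proposition}\label{prop:eta}
Fix $\eta>1$ and a mask $M$ that contains a cap. There is $c=c(p,\gamma,\eta,M)>0$ with the following property. Let $T$ be a Gaussian field with $S=\{L\}$, and take $T^\circ=T$ and $\delta=e^{-cL}\|T\|$. With probability tending to one as $L\to\infty$, every minimizer satisfies $\|T^*-T\|\ge c\|T\|$.
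\end{proposition}
\begin{proof}
Constants may now depend on $\eta$ and $M$. Let $M$ contain a cap of radius $2r\le1$, and let $M'$ be the concentric cap of radius $r$. Put $\rho=\eta^{-1/(2p)}$ and
$$E_0=\{\zeta\in\mathbb C:|\zeta|\le\rho\},\qquad E_1=\{\zeta\in\mathbb C:1\le|\zeta|\le2,\ r/2\le|\arg\zeta|\le\pi\}.$$
The Bernstein--Walsh theorem \cite[Section 6.3]{Ra} states that a function holomorphic near a compact set with connected complement is approximated on that set by polynomials at a geometric rate. Apply it to the function equal to $1$ near $E_0$ and $0$ near $E_1$. After symmetrizing and normalizing, we obtain real polynomials $Q(\zeta)=\sum_{j=0}^nb_j\zeta^j$ with
$$b_0=1,\qquad|b_j|\le Ce^{-cn}\rho^{-j}\quad(j\ge1),\qquad|Q|\le Ce^{-cn}\ \text{on }E_1.$$
By Laplace's formula \cite[Section 4.8]{Sz},
$$H(\cos\vartheta):=\sum_{j=0}^nb_jP_{L-j}(\cos\vartheta)=\frac1\pi\int_0^\pi w^LQ(1/w)\,d\phi,\qquad w=\cos\vartheta+\ii\sin\vartheta\cos\phi.$$
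Let $\vartheta\ge r$ and $w_0=\cos r/\cos(r/2)\in(\frac12,1)$. If $|w|\ge w_0$, then $1/w\in E_1$. Otherwise the integrand has modulus at most $Cw_0^{L-n}\rho^{-n}$. Taking $n=\lfloor\varepsilon L\rfloor$ with $\varepsilon$ small, we get $|H(\cos\vartheta)|\le Ce^{-cL}$.

Normalize $\|T\|=1$, put $\psi=1_{M'}T$, and define
$$h(x)=\frac{\lambda_L}{2\pi}\int H(x\cdot y)\psi(y)\,dy=\sum_{j=0}^nb_j\frac{\lambda_L}{\lambda_{L-j}}\psi_{L-j}(x).$$
The field $h$ is exponentially small on $\Gamma$, so $T-h$ is feasible if the constant in $\delta$ is small. Its degrees below $L$ cost at most $C\beta_Le^{-pcn}\sum_j\eta^{-j/2}=o(\beta_L)$. Also $\|T-\psi_L\|^2\le1-\|T\|_{M'}^2$. Hence
$$\|T_L^*\|^p\le\Phi(T-h)/\beta_L\le\big(1-\|T\|_{M'}^2\big)^{p/2}+o(1).$$
By concentration of measure on the unit sphere of $\mathcal H_L$, $\|T\|_{M'}^2\to|M'|/4\pi$ in probability. Since $\|T^*-T\|\ge1-\|T_L^*\|$, the proposition follows.
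\end{proof}

\section{Conclusion}

For Gaussian fields with $s$ nonzero degrees below $L=s^{O(1)}$, and weights with $\eta^{L\log L}\le2$, the model (\ref{model}) admits an error bound on the whole sphere for circular holes up to radius $(\theta\log s+O(\log\log s))/s$, and not beyond. No polynomial weight $l^{\gamma p}$ with $\gamma\ge0$ raises $\theta$ above $2/p-1$. Theorem \ref{thm:upper} covers every feasible point whose objective is at most $\Phi(T)$. We do not know whether the smoothing penalty algorithm of \cite{LC} finds such a point throughout this range when $p<1$. The critical radius for masks with many holes is also left open.

\appendix
\section*{Appendix A.\ A discrete Remez inequality}

We use the following result \cite[Theorem 1.1]{TY}. If a trigonometric polynomial of degree at most $d$ has modulus at most one outside a subset of $[0,2\pi)$ of measure at most $\omega<2\pi$, then its modulus is everywhere at most $\mathfrak T_{2d}(\sec(\omega/4))$. Here $\mathfrak T_{2d}$ is the Chebyshev polynomial of degree $2d$.

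\begin{proof}[Proof of Lemma \ref{lem:remez}]
Shifting the index does not change $|\widehat b|$. So we may assume that $b$ is indexed by $\mathbb Z$ and that $|b_0|=\max_n|b_n|>0$. Constants in this proof depend on $A$.

Let $k=\lceil A\rceil+2$ and $g_n=b_n\sinc^k(n/N)$. Then $|\widehat g(t)|\le\tau$ for $\sigma':=\sigma+k/N\le|t|\le\pi$. Put $Q=\lceil N^{3/2}\rceil$, $d=\lfloor\sigma'Q/(2\pi)\rfloor$ and
$$P(x)=\frac1Q\sum_{|j|\le d}\widehat g(2\pi j/Q)\,e^{-2\pi\ii jx/Q}.$$
At an integer $x=n$, the same expression summed over $-Q/2<j\le Q/2$ equals $\sum_{m\in\mathbb Z}g_{n+mQ}$. Therefore, for $|n|\le Q/2$,
$$|P(n)-g_n|\le\tau':=\tau+C|b_0|N^{-k/2}.$$
The open set $\{x\in\mathbb R/Q\mathbb Z:|P(x)|>2\tau'\}$ thus contains at most $N$ integer points, and in particular it is not the whole circle. Since $|P|^2$ has degree at most $2d$, this set consists of at most $4d$ arcs. An open arc of length $y$ contains at least $y-1$ integers, so the total length is at most $N+4d$.

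Let $y=\pi(N+4d)/(2Q)=O(N^{-1/2})$. The theorem of Tikhonov and Yuditskii gives
$$|P(0)|\le2\tau'\,\mathfrak T_{2d}(\sec y)\le2\tau'(\sec y+\tan y)^{2d}\le2\tau'\exp\big(2d(y+y^3)\big).$$
Here $2dy\le\sigma'(N+4d)/2\le\sigma N/2+C$ and $dy^3\le C$. Since $g_0=b_0$ and $e^{\sigma N/2}\le N^{A/2}$, we conclude that
$$|b_0|\le|P(0)|+\tau'\le Ce^{\sigma N/2}\tau+CN^{(A-k)/2}|b_0|.$$
For large $N$ the last term is at most $|b_0|/2$, and the lemma follows.
\end{proof}

\end{document}
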